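# Size-Independent Recovery of Generic Polynomial Hamiltonians from Interatomic Forces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The eigenvalues of a real symmetric matrix family $x\mapsto H(x)$ do not in general determine it up to a constant orthogonal change of basis. We prove that within suitable finite-dimensional model classes, far less than the spectrum suffices. In a linear model whose analytic features include the constants and two algebraically independent functions, finitely many values of one eigenvalue determine the gauge class, provided the off-diagonal entries form a connected graph and the diagonal entries are generic. Our main result concerns finite-range tight-binding Hamiltonians that are polynomials of fixed degree in the displacements of $n$ atoms in $\mathbb R^3$. We assume that the bond graph has bounded degree, distinct neighbourhoods and a cycle space spanned by short cycles, and that the top-degree coupling of each atom satisfies a generic condition uniformly. The forces at one positive electronic temperature then determine the gauge class among bounded models of the same type, with Lipschitz stability in the operator norm. Neither the Lipschitz constant nor the number of configurations required depends on $n$.

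## 1 Introduction

A reduced electronic structure model assigns a real symmetric $N\times N$ matrix $H(x)$ to each atomic configuration $x\in\mathbb R^M$. Tight-binding models, vibronic coupling models and many machine-learned Hamiltonians have this form. Two families describe the same system when they are *gauge equivalent*, written $H_1\sim H_2$:
$$H_2(x)=Q^\top H_1(x)Q\quad\text{for all }x,\text{ with one }Q\in\mathsf O(N).$$

Zhou, Chen, Hsu and Ortner (2026) asked which basis-independent observations identify the gauge class. They noted that the pointwise spectrum does not. For $C^1$ families with simple spectrum and a connected interaction graph, they proved that adding loop products of the derivative couplings restores uniqueness and gives Lipschitz stability.

Two obstacles separate that result from large-scale Hamiltonian learning. It requires eigenvector derivatives for all pairs of states. Moreover, its stability constant depends on $N$, on $M$ and on the smallest eigenvalue gap, which is $O(1/n)$ for a bounded Hamiltonian on $n$ atoms. Zhou et al. name the limit of many atoms, with a fixed number of orbitals per atom, as their key open problem. They also raise the question of sample complexity.

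We remove both obstacles for generic polynomial models. The familiar isospectral examples either depend on a single variable or rotate the basis in a way that no polynomial can follow. This leaves room for energies to be complete within a model class, as is tacitly hoped whenever a matrix model is fitted to eigenvalues (Köppel et al., 1984; Gu et al., 2024).

We make three contributions. First, we prove a uniqueness theorem for symmetric determinantal representations with mild singularities on varieties of dimension at least three (Theorem 2.5).

Second, we deduce that a *single* eigenvalue, for instance the ground-state energy, is a complete and stable invariant within a linear model (Theorem 2.6). The features must be analytic and include the constants and two algebraically independent functions. The reference family must have a connected graph and a generic diagonal. One energy surface then determines all excited states and all derivative couplings.

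Third, and this is the main result, we treat the size-extensive limit (Theorem 2.8). The only data are the forces derived from the free energy
$$\Omega(x;H)=-\beta^{-1}\log\det\bigl(I+e^{-\beta H(x)}\bigr),\qquad 0<\beta<\infty. \tag{1.1}$$
For bounded finite-range Hamiltonians of fixed polynomial degree we prove
$$\min_Q\max_{x\in K}\bigl\|H_2(x)-Q^\top H_1(x)Q\bigr\|\le C\max_{x\in\mathcal X_{\rm train}}\max_{i}\bigl|\nabla_i\Omega(x;H_2)-\nabla_i\Omega(x;H_1)\bigr|,$$
where $K$ is the set of configurations with every displacement in the unit ball. Both $C$ and the number of training configurations are independent of $n$. The hypotheses are two combinatorial conditions on the bond graph and a generic condition, imposed uniformly, on one matrix of bounded size per atom of $H_1$. No spectral gap is assumed.

The proof finds the missing eigenvector information at complex configurations. The complex zeros of the partition function locate the spectrum. The points where two complex eigenvalues meet then fix the eigenvectors.

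**Outline.** Section 2 proves the rigidity and completeness theorems and states the main result. Section 3 examines the hypotheses and applies the result to crystals. Section 4 lists its limitations. Appendix A discusses earlier work, and Appendix B proves Theorem 2.8.

**Notation.** A domain is a connected open set. We write $\mathrm{Sym}(m)$ for the real symmetric $m\times m$ matrices and add a subscript $\mathbb C$ for complexifications. The adjugate of $A$ is $\operatorname{adj}A$, and $\|A\|$ is its operator norm. A congruence is a map $A\mapsto g^\top Ag$ with $g$ invertible. A property is *generic* if it holds outside a proper algebraic subset.

## 2 Problem Setting and Main Result

### 2.1 Linear model classes

Let $\mathcal F$ be a finite-dimensional space of real-analytic functions on a domain $\mathcal X\subset\mathbb R^M$, containing the constants. The associated *linear model* is the space $\mathcal F\otimes\mathrm{Sym}(N)$ of symmetric families with entries in $\mathcal F$. The *graph* of a family joins two indices when the corresponding entry does not vanish identically. This graph refers to the basis of the model, not to an eigenframe.

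In finite dimensions, stability follows from uniqueness together with its linearization.

**Lemma 2.1.** *Let $\mathcal V$ be a finite-dimensional space of symmetric $m\times m$ families, invariant under conjugation by $\mathsf O(m)$, with an invariant Euclidean norm $|\cdot|$. Let $\Phi$ be an invariant polynomial map on $\mathcal V$, and let $\mathcal K\subset\mathcal V$ be compact. Suppose that for each $T\in\mathcal K$,*
$$\Phi(T')=\Phi(T)\ \Rightarrow\ T'\sim T,\qquad \ker d\Phi(T)=\{[T,\xi]:\xi^\top=-\xi\}.$$
*Then for each $R$ there is $C$ such that $\min_Q|T'-Q^\top TQ|\le C|\Phi(T')-\Phi(T)|$ for all $T\in\mathcal K$ and $|T'|\le R$.*

*Proof.* Otherwise there are pairs $T_j,T_j'$ whose orbits have distance $d_j>0$, with $|\Phi(T_j')-\Phi(T_j)|=o(d_j)$. Conjugate $T_j'$ so that $|T_j'-T_j|=d_j$. Then $T_j'-T_j$ is orthogonal to every $[T_j,\xi]$ with $\xi$ skew. Along a subsequence $T_j\to T$ and $T_j'\to T'$, with $\Phi(T')=\Phi(T)$. Hence $d_j\to0$. A limit point of $(T_j'-T_j)/d_j$ is then a unit vector that lies in $\ker d\Phi(T)$ and is orthogonal to it. ∎

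### 2.2 Tame families

Let $F$ be a finite-dimensional complex space of analytic functions on a domain, containing the constants. Let $\tau(F)$ be the largest number of algebraically independent elements of $F$. A basis of $F$ maps the domain into a projective space. The Zariski closure $Y_0$ of the image is irreducible of dimension $\tau(F)$.

Fix a projective resolution of singularities $\pi:Y\to Y_0$ that is an isomorphism over the smooth locus, and put $\mathcal L=\pi^*\mathcal O(1)$. The elements of $F$ become sections of $\mathcal L$ without a common zero. A homogeneous polynomial identity among them holds on the domain exactly when it holds on $Y$. For polynomials of degree at most $D$ in three variables, $Y=\mathbb P^3$ and $\mathcal L=\mathcal O(D)$.

For $A\in F\otimes\mathrm{Sym}(m)_{\mathbb C}$ with $m\ge2$, put
$$p=\det A,\qquad S=\{p=0\}\subset Y,\qquad \Sigma=\{p=0,\ dp=0\}.$$
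Since $dp=\operatorname{tr}(\operatorname{adj}A\,dA)$, the matrix $A$ has corank one on $S\setminus\Sigma$.

**Definition 2.2 (Tame family).** The family $A$ is *tame* if $\Sigma$ has codimension at least three in $Y$ and the following holds at a general point of each component of codimension three: $A$ has corank two, and the Hessian of $p$ has rank at least two.

**Lemma 2.3 (Normal form).** *Let $A$ be a symmetric matrix of holomorphic functions on a complex manifold. Consider a point where $A$ has corank two, the Hessian of $\det A$ has rank at least two, and $\Sigma$ is a submanifold of codimension three. In suitable local coordinates $(s,t,w_1,w_2,\dots)$, the matrix $A$ is holomorphically congruent to*
$$I\oplus\begin{pmatrix}s&w_1^k\\ w_1^k&t\end{pmatrix}\quad\text{for some }k\ge1. \tag{2.1}$$

*Proof.* A Schur complement reduces the claim to a matrix $\left(\begin{smallmatrix}a&h\\h&c\end{smallmatrix}\right)$ that vanishes at the point. By the Hessian condition, the image of its differential contains a plane on which the quadratic form $\det$ is non-degenerate. Such a plane is spanned by two rank-one matrices, so a constant congruence turns it into the plane of diagonal matrices. We can then choose coordinates $(a,c,w)$ in which
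$$h=h_0(w)+\alpha a+\gamma c,\qquad\alpha(0)=\gamma(0)=0.$$

Solve $\theta=1+\alpha\gamma\theta^2$ with $\theta(0)=1$, and apply the congruence with
$$g=\theta^{-1/2}\begin{pmatrix}1&-\alpha\theta\\-\gamma\theta&1\end{pmatrix}.$$
The off-diagonal entry becomes $h_0(w)$. The new diagonal entries $s,t$ have differentials $da,dc$ at the origin, so $(s,t,w)$ are coordinates. Now $\Sigma=\{s=t=h_0=0\}$. Thus the zero set of $h_0$ is a smooth hypersurface, and $h_0=w_1^k$ after a change of $w$. ∎

Tameness can be achieved by varying the diagonal alone.

**Proposition 2.4 (Genericity).** *Let $F_0\subset F$ be a nonzero subspace. Let $\mathcal E\subset F\otimes\mathrm{Sym}(m)_{\mathbb C}$ be an affine subspace that is stable under adding diagonal matrices with entries in $F_0$. Suppose that some member of $\mathcal E$ has a connected graph, and that every member is invertible at all common zeros of $F_0$ in $Y$. Then a generic member of $\mathcal E$ is tame.*

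*Proof.* Let $Y'$ be the complement of the common zeros of $F_0$. It contains the hypersurface $S$ of every member. Consider the universal matrix $\mathcal A(y,A)=A(y)$ on $Y'\times\mathcal E$. Trivialize $\mathcal L$ locally by a non-vanishing element of $F_0$. Then $\mathcal A=\operatorname{diag}(\delta_1,\dots,\delta_m)+\mathcal A_0$, where the $\delta_a$ are among the affine coordinates of $\mathcal E$. The matrix $\mathcal A_0$ does not depend on them and has a connected graph.

At a point of corank one, $\operatorname{adj}\mathcal A=uu^\top$ with $u\ne0$, and $\partial\det\mathcal A/\partial\delta_a=u_a^2$. Such a point is therefore non-singular.

At a point of corank $k\ge2$, choose an invertible principal submatrix with index set $J$ of size $m-k$. Nearby, the corank equals $k$ exactly where the Schur complement $\Theta$ vanishes. Its diagonal entries determine the $k$ coordinates $\delta_a$ with $a\notin J$, and its off-diagonal entries do not involve these coordinates.

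Some off-diagonal entry of $\Theta$ is a nonzero rational function. Indeed, take a shortest path in the graph that joins two distinct indices $a,c\notin J$. Its interior lies in $J$, and it has no chords. Let $\delta_j\to\infty$ for the indices $j\in J$ off the path. Then $\Theta_{ac}$ tends, up to sign, to the product of the entries along the path divided by the principal minor on its interior. This limit is not zero.

The locus of corank $k$ therefore has codimension at least $k+1$. For $k=2$, the Hessian of the determinant has rank two on the $(\delta_a,\delta_c)$-plane. So the singular set of $\{\det\mathcal A=0\}$ consists of a smooth variety of codimension three, along which Lemma 2.3 applies, and finitely many smooth varieties of higher codimension.

By the algebraic form of Sard's theorem, a generic slice $Y'\times\{A\}$ is transversal to all of these and to the smooth part of the hypersurface. On such a slice $s,t,w_1$ remain independent, and $A$ is tame. ∎

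### 2.3 Rigidity of tame families

We use four published results, all over $\mathbb C$.

- **(V)** (Mumford, 1967, Theorem 2.) Let $X$ be a connected normal projective variety. Let $\mathcal L$ be a globally generated line bundle whose sections map $X$ onto a variety of dimension at least two. Then $H^0(X,\mathcal L^{-k})=H^1(X,\mathcal L^{-k})=0$ for $k\ge1$.

- **(J)** (Józefiak, 1978; in this form, Goryunov and Mond, 2005, §3.2.) Let $Z(A)\subset Y$ be the subscheme defined by the entries of $\operatorname{adj}A$. If its codimension is at least three, then the sequence
$$0\to\mathrm{Skew}_{\mathbb C}\otimes\mathcal L^{-1}\to\mathfrak{sl}_m\otimes\mathcal O_Y\to\mathrm{Sym}_{\mathbb C}\otimes\mathcal L\to\mathcal L^m\to\mathcal L^m|_{Z(A)}\to0$$
is exact. The maps are $\Xi\mapsto\Xi A$, $\ \xi\mapsto\xi^\top A+A\xi$, $\ E\mapsto\operatorname{tr}(E\operatorname{adj}A)$, and restriction.

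- **(P)** (Grothendieck, 1968, Exposé X, §3.) On a local complete intersection, a finite étale cover of the complement of a closed subset of codimension at least three extends to a finite étale cover of the whole variety.

- **(L)** (Goresky and MacPherson, 1988, Part II, §§1.1–1.2.) Let $X\subset\mathbb P^l$ be a smooth connected quasi-projective variety of dimension at least three. For any hyperplane and all small $\varepsilon>0$, the part of $X$ within Fubini–Study distance $\varepsilon$ of the hyperplane is connected. Its inclusion in $X$ induces an isomorphism of fundamental groups.

**Theorem 2.5 (Rigidity).** *Let $\tau(F)\ge3$ and let $A$ be tame. Let $A',E\in F\otimes\mathrm{Sym}(m)_{\mathbb C}$.*

1. *The hypersurface $S$ is reduced and irreducible.*
2. *If $\det A'=\det A$, then $A'=g^\top Ag$ for a constant matrix $g$, which is unique up to sign.*
3. *If $\operatorname{tr}(E\operatorname{adj}A)=0$, then $E=\xi^\top A+A\xi$ for a constant matrix $\xi$. If in addition $E$ is constant, then $E=0$.*

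*Proof.* The hypersurface $S$ is non-singular in codimension one, hence normal. It is connected because $H^1(Y,\mathcal L^{-m})=0$. This proves (1).

For (3), take global sections in (J) and use $H^1(Y,\mathcal L^{-1})=0$. For constant $E$, first tensor (J) with $\mathcal L^{-1}$, and use $H^1(Y,\mathcal L^{-2})=H^0(Y,\mathcal L^{-1})=0$. It remains to prove (2).

*Step 1: Local structure.* Locally on $S\setminus\Sigma$ we can write $\operatorname{adj}A=uu^\top$ and $\operatorname{adj}A'=vv^\top$. The vectors $u,v$ are nonzero and unique up to sign, and $Au=0$.

Let $\Gamma$ be a component of $\Sigma$ of codimension three. At a general point of $\Gamma$, the family $A$ has the form (2.1). In particular, $Z(A)$ has multiplicity $k$ along $\Gamma$. The substitution
$$(s,t,w_1)=(a^{2k},c^{2k},ac)$$
identifies a transversal slice of $S$ with the quotient of $\mathbb C^2$ by $(a,c)\mapsto(\omega a,\omega^{-1}c)$, where $\omega=e^{\pi\mathrm i/k}$. The local fundamental group of $S\setminus\Sigma$ is thus cyclic of order $2k$, so $k$ is determined by $S$. On the $2\times2$ block we have $u=(c^k,-a^k)$. Hence $u$ changes sign along a generator of this group.

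If $\Gamma\subset Z(A')$, then $A'$ has corank exactly two at a general point of $\Gamma$, because the Hessian of $p$ is nonzero there. The same conclusions then hold for $A'$ and $v$, with the same $k$.

*Step 2: Both families degenerate along every $\Gamma$.* Since $Z(A')\subset\Sigma$, the sequence (J) is exact for $A'$ as well. Its locally free terms do not depend on the family, so $Z(A)$ and $Z(A')$ have the same Hilbert polynomial. Their components of codimension three therefore have the same total degree, counted with multiplicity. By Step 1, each such component of $Z(A')$ occurs in $Z(A)$ with equal multiplicity. Hence every $\Gamma$ lies in $Z(A')$.

*Step 3: An unramified double cover.* On $S\setminus\Sigma$, the product $uv^\top$ is a matrix of sections of $\mathcal L^{m-1}$, defined up to sign. Its two values form an étale double cover. By Steps 1 and 2, the sign changes of $u$ and $v$ cancel near a general point of each $\Gamma$, so the cover extends there. The remaining set has codimension at least three in $S$. By (P) we obtain an étale double cover $\hat S\to S$. Since $\hat S$ is normal, $uv^\top$ extends to all of $\hat S$.

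*Step 4: Extension of the cover.* The cover $\hat S$ extends to a neighbourhood $W\subset Y$ that retracts onto $S$. Under the Veronese embedding of degree $m$, the equation $p=0$ defines a hyperplane section of $Y_0$. Let $W_\varepsilon\subset Y$ be the preimage of the $\varepsilon$-neighbourhood of this hyperplane. By compactness, $W_\varepsilon\subset W$ for small $\varepsilon$.

Let $Y^\circ\subset Y$ be the preimage of the smooth locus of $Y_0$. By (L), the cover of $W_\varepsilon\cap Y^\circ$ extends to $Y^\circ$. The extension is algebraic by the Riemann existence theorem. Let $\hat Y\to Y$ be the normalization of $Y$ in it. A finite normal cover is determined by its restriction to the complement of a proper analytic subset. So over $W_\varepsilon$, the map $\hat Y\to Y$ is our unramified cover, and the divisor of $p$ on $\hat Y$ is $\hat S$. If $\hat Y$ is disconnected, we restrict to one component.

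*Step 5: The constant gauge.* By (V), $H^1(\hat Y,\mathcal L^{-1})=0$. Hence $uv^\top$ extends from $\hat S$ to a matrix $X$ of sections of $\mathcal L^{m-1}$ on $\hat Y$. The entries of $AX$ are sections of $\mathcal L^m$ that vanish on $\hat S$. Thus $AX=ph$ for a constant matrix $h$, that is, $X=(\operatorname{adj}A)h$.

On $\hat S$ this gives $v=h^\top u$, and therefore
$$\operatorname{adj}A'=h^\top(\operatorname{adj}A)h\quad\text{on }S.$$
Since $H^0(Y,\mathcal L^{-1})=0$, a section of $\mathcal L^{m-1}$ that vanishes on $S$ is zero. The identity thus holds on $Y$. It follows that $h$ is invertible and that $A'=g^\top Ag$ with $g=(h^\top)^{-1}$.

*Step 6: Uniqueness of $g$.* The vectors $u$ span $\mathbb C^m$. For if $c^\top u=0$ throughout $S\setminus\Sigma$, then $(\operatorname{adj}A)c$ vanishes on $S$, hence on $Y$, so $c=0$.

Now let $g^\top Ag=A$. Then $g$ preserves $\ker A$, so each $u$ is an eigenvector of $g$. The eigenvalue is constant on the connected set $S\setminus\Sigma$. Therefore $g$ is scalar, and $g=\pm I$. ∎

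### 2.4 One eigenvalue is a complete invariant

**Theorem 2.6 (Completeness).** *Let $\mathcal F$ be as in Section 2.1 and contain two algebraically independent functions. Let $\mathcal V=\mathcal F\otimes\mathrm{Sym}(N)$ with $N\ge2$. Let $H_1\in\mathcal V$ have arbitrary off-diagonal entries with a connected graph, and generic diagonal entries. Fix $k\in\{1,\dots,N\}$, and let $\lambda_k$ denote the $k$-th smallest eigenvalue.*

*Then for almost every choice of $\dim\mathcal V+1$ configurations $x^j\in\mathcal X$, and for every $R$, there is $C$ such that*
$$\min_{Q\in\mathsf O(N)}|H_2-Q^\top H_1Q|\le C\max_j\bigl|\lambda_k(x^j;H_2)-\lambda_k(x^j;H_1)\bigr|$$
*for all $H_2\in\mathcal V$ with $|H_2|\le R$. In particular, these values determine the gauge class of $H_1$ within $\mathcal V$.*

*Proof.* *Step 1: The full spectrum.* Take $F=\mathcal F_{\mathbb C}\oplus\mathbb C\lambda$ on $\mathcal X\times\mathbb R$, so that $\tau(F)=\tau(\mathcal F_{\mathbb C})+1\ge3$. Put $A=\lambda I-H_1$. At a common zero of $F_0=\mathcal F_{\mathbb C}$, the matrix $A=\lambda I$ is invertible. By Proposition 2.4, $A$ is tame for a generic diagonal.

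If $H_2\in\mathcal V$ has the same characteristic polynomial $p$, then $\lambda I-H_2=g^\top Ag$. The coefficient of $\lambda$ gives $g^\top g=I$. The complex conjugate $\bar g$ satisfies the same identity, so $\bar g=\pm g$. A purely imaginary $g$ cannot satisfy $g^\top g=I$. Hence $g\in\mathsf O(N)$.

Similarly, let $E\in\mathcal V$ satisfy $\operatorname{tr}(E\operatorname{adj}A)=0$. Then $E=\xi^\top A+A\xi$, and the coefficient of $\lambda$ shows that $\xi$ is skew. Taking real parts, $E$ is tangent to the orbit of $H_1$.

*Step 2: One eigenvalue.* Write $\lambda(x)=\lambda_k(x;H_1)$. Let $q\ne0$ be a form of degree $N$ in the elements of $F$, with no $\lambda^N$ term. Then $q$ is not a multiple of $p$, so it does not vanish on the reduced irreducible hypersurface $S$. The set $\{p=q=0\}$ thus has dimension less than $\tau(\mathcal F_{\mathbb C})$.

Eliminating $\lambda$, we find a polynomial in the features that is not identically zero on $\mathcal X$ and vanishes wherever $q(x,\lambda(x))=0$. By analyticity, $q(x,\lambda(x))\neq0$ for almost every $x$.

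*Step 3: Finitely many samples.* Put $\Phi_j(H)=\det(\lambda(x^j)I-H(x^j))$. Let $Z_j\subset\mathcal V_{\mathbb C}$ be the common zero set of $\Phi_1,\dots,\Phi_j$. Let $Z_\infty$ be the set of families with characteristic polynomial $p$.

In each irreducible component of $Z_j$ not contained in $Z_\infty$, choose a point $H\notin Z_\infty$. Apply Step 2 to $q=\det(\lambda I-H)-p$. For almost every $x^{j+1}$, none of the chosen points lies in $Z_{j+1}$. Each sample therefore lowers the dimension of $Z_j\setminus Z_\infty$, and after $\dim\mathcal V+1$ samples this set is empty.

The same argument with $q=\operatorname{tr}(E\operatorname{adj}A)$ shows that the differentials $d\Phi_j(H_1)$ have common kernel $\{E:\operatorname{tr}(E\operatorname{adj}A)=0\}$. By Fubini's theorem, both conclusions hold for almost every choice of samples. Lemma 2.1 now applies to $\Phi=(\Phi_j)_j$ and $\mathcal K=\{H_1\}$. Finally, $\Phi(H_1)=0$ and $|\Phi_j(H_2)|\le C|\lambda_k(x^j;H_2)-\lambda(x^j)|$ for $|H_2|\le R$. ∎

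The theorem covers the polynomials, or the trigonometric polynomials, of any fixed positive degree in two or more variables. It also covers one-variable feature spaces such as $\operatorname{span}\{1,x,e^x\}$.

### 2.5 The size-extensive limit

Fix positive integers $\nu,r,b,D$. Let $G$ be a connected graph on $n\ge2$ atoms with degree at most $\nu$. Its edges are called bonds. Let $B_i$ be the set of atoms within graph distance $r$ of atom $i$. We call $G$ *admissible* if

- **(G1)** $B_i\ne B_j$ whenever $i\ne j$;
- **(G2)** the cycles that lie within a single $B_i$ span the cycle space of $G$ over $\mathbb F_2$.

Each atom carries $b$ orbitals and a displacement $x_i\in\mathbb R^3$, so that $N=bn$ and $M=3n$. The model class $\mathcal V_G$ consists of the real symmetric polynomial families $H(x)$ of total degree at most $D$ whose $b\times b$ blocks satisfy two locality conditions:

- $H_{jk}=0$ unless $j=k$ or $\{j,k\}$ is a bond;
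- $H_{jk}$ depends only on the displacements $x_i$ with $i\in B_j\cap B_k$.

The terms of degree $D$ in $x_i$ involve no other atom. We call their sum the *leading form* $T_i(x_i)$. It is supported on the orbitals of $B_i$, and we regard it as a matrix of size $m_i=b|B_i|$. For $D=1$, its coefficients are the three electron–phonon coupling matrices of atom $i$.

**Definition 2.7 (Regular leading form).** A leading form $T=T_i$ is *regular* if

- **(R1)** $I+T(y)$ is tame, where $F$ is the space of polynomials of degree at most $D$ in $y\in\mathbb R^3$;
- **(R2)** neither $\operatorname{tr}T$ nor any principal minor of $T$ vanishes identically;
- **(R3)** the block $T_{ik}$ is nonzero for each bond $\{i,k\}$, and only scalar matrices commute with the central block $T_{ii}(y)$ for all $y$.

Regularity is generic among the forms with the sparsity pattern of $B_i$. For (R2) and (R3) this is clear. For (R1), apply Proposition 2.4 with $F_0$ the homogeneous polynomials of degree $D$. Their only common zero in $\mathbb P^3$ is $y=0$, where $I+T=I$.

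Only finitely many rooted graphs occur as $B_i$. After labelling their vertices, all leading forms therefore lie in finitely many vector spaces that do not depend on $n$.

Let $K=\{x:\max_i|x_i|\le1\}$ and $\|H\|_K=\max_{x\in K}\|H(x)\|$. For $\mathcal S\subset K$ define
$$\operatorname{dist}_K(H_1,H_2)=\min_{Q\in\mathsf O(b)^n}\|H_2-Q^\top H_1Q\|_K,$$
$$\Delta_{\mathcal S}(H_1,H_2)=\sup_{x\in\mathcal S}\max_i\bigl|\nabla_i\Omega(x;H_2)-\nabla_i\Omega(x;H_1)\bigr|,$$
where $\nabla_i$ is the gradient in $x_i$. The minimum runs over changes of basis on each atom, so it dominates the minimum over $\mathsf O(N)$. The chemical potential is absorbed into $H$, and the radius of $K$ can be changed by rescaling $x$.

**Theorem 2.8 (Size-independent recovery from forces).** *Fix $\nu,r,b,D$, numbers $R,\beta>0$, and a compact set $\mathcal K$ of regular leading forms. There are constants $C$ and $N_{\rm train}$, depending only on these data, with the following property.*

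*For every admissible graph $G$ there is a set $\mathcal X_{\rm train}\subset K$ of at most $N_{\rm train}$ configurations such that*
$$C^{-1}\Delta_{\mathcal X_{\rm train}}(H_1,H_2)\le\operatorname{dist}_K(H_1,H_2)\le C\,\Delta_{\mathcal X_{\rm train}}(H_1,H_2)$$
*whenever $H_1,H_2\in\mathcal V_G$ satisfy $\|H_1\|_K,\|H_2\|_K\le R$ and all leading forms of $H_1$ belong to $\mathcal K$.*

The proof is in Appendix B. The competitor $H_2$ need not be regular or close to $H_1$. Apart from the leading forms, the coefficients of $H_1$ are arbitrary. In particular, $H_1(0)$ may be metallic, disordered or degenerate.

## 3 Examples and Refinements

### 3.1 The role of the hypotheses

**Example 3.1 (One algebraically independent feature is not enough).** Let $\mathcal F$ be the polynomials of degree at most $D$ in one variable, with $D\ge2$. The spectrum of
$$H=\begin{pmatrix}c+a&h\\h&c-a\end{pmatrix}$$
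depends only on $c$ and $|a+\mathrm ih|$. A gauge change multiplies $a+\mathrm ih$ by a constant phase and possibly conjugates its coefficients. Reflecting just one root of $a+\mathrm ih$ in the real axis gives, for generic $H$, an isospectral family in a different gauge class. So "two" cannot be replaced by "one" in Theorem 2.6.

**Example 3.2 (The competitor must be restricted).** Let $b=2$, and let $H_1\in\mathcal V_G$ have regular leading forms. Let $U(x)$ rotate the two orbitals of atom $i$ through an angle equal to the first component of $x_i$. Then $H_2=U^\top H_1U$ is entire, satisfies both locality conditions, and has the same spectrum as $H_1$. By (R3) it is not polynomial, so $H_2\not\sim H_1$. For unrestricted smooth competitors, eigenvector data remain necessary.

**Example 3.3 (Long cycles hide a flux).** Let $G$ be a ring of $n\ge4$ atoms with $b=r=1$. Then (G1) holds and (G2) fails. Give all atoms of $H_1$ the same regular leading form, and set the other coefficients to zero. Obtain $H_2$ by reversing the sign of one bond. No choice of atomic signs undoes this, so $\operatorname{dist}_K(H_1,H_2)$ is bounded below uniformly in $n$.

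A closed walk of length less than $n$ crosses that bond an even number of times. Hence $\operatorname{tr}H_1^k=\operatorname{tr}H_2^k$ for $k<n$. Polynomial approximation of the Fermi function in (B.1) gives $\Delta_K\le Ce^{-cn}$ for some $c>0$. Thus (G2) cannot be dropped from Theorem 2.8.

### 3.2 Crystals and supercells

**Example 3.4 (Cubic crystals).** Let $G=\{1,\dots,L\}^3$ with nearest-neighbour bonds, $L\ge6$ and $r=2$. The unit squares span the cycle space, so (G2) holds. For (G1), take two atoms that differ in some coordinate. If one of them can be moved two steps away from the other along that axis, the resulting site lies in exactly one of their neighbourhoods. Otherwise the two atoms are at least three steps apart.

Take a translation-invariant model on $\mathbb Z^3$ and restrict it to $G$, with all outside displacements set to zero. Only finitely many leading forms occur as $L$ varies, and each is a principal submatrix of the bulk form. For a generic model they are all regular. Theorem 2.8 therefore holds for a generic such crystal with one constant for all $L$. It continues to hold after small perturbations of the leading forms and arbitrary bounded perturbations of the other coefficients.

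**Remark 3.5 (Periodic supercells).** If (G2) fails, as it does on a large torus, Theorem 2.8 remains true for pairs with $\operatorname{dist}_K(H_1,H_2)\le c$, where $c>0$ is independent of $n$. Condition (G2) is used only in Step 4 of Lemma B.2, to factorize the bond signs $\sigma_{jk}$. If $\|H_2-H_1\|_K$ is small, then (R3) forces each matrix $Q_k$ constructed there to be close to $\sigma_kI$ for a sign $\sigma_k$. Comparing the blocks on a bond then gives $\sigma_{jk}=\sigma_j\sigma_k$ directly.

## 4 Conclusion

For local polynomial models with uniformly regular leading forms on admissible graphs, the forces used to train an interatomic potential already determine the electronic Hamiltonian. The stability constant and the number of force calculations stay bounded as the system grows.

The results have three main limitations. First, the constants come from compactness arguments. They are not explicit and may be very large, especially at high degree. We have not tested the recovery numerically.

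Second, the reference and the competitor belong to the same model class, and exact symmetries can violate regularity. For instance, if the spectrum of $T_i(y)$ depends only on $|y|$, then $\det(I+T_i)$ is a polynomial in $|y|^2$, and (R1) fails once $m_iD>2$. Exactly rotation-equivariant polynomial models therefore need a different argument.

Third, Theorem 2.8 concerns the electronic free energy of real symmetric families at positive temperature. We leave open the zero-temperature case, the complex Hermitian case, and the presence of an unknown repulsive potential.

## Appendix A Relation with existing work

### A.1 Loop products

The recovery problem and the question of its size-extensive limit come from Zhou et al. (2026). Their invariant applies to arbitrary $C^1$ competitors, for which energies cannot suffice by Example 3.2. Our results restrict the model class and in return dispense with eigenvectors, spectral gaps and dependence on system size. The factorization of bond signs in Lemma B.2 is the balance criterion of Harary (1953), which they apply in the eigenframe.

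### A.2 Determinantal representations

A plane curve usually has many symmetric determinantal representations. See Beauville (2000), and Hanselka (2017) for polynomial families in one variable. Example 3.1 is an instance of this classical fact. For $H(x)=H_0+\operatorname{diag}(x)$, spectral recovery is the principal minor problem (Engel and Schneider, 1980).

For generic dense linear pencils, Reichstein and Vistoli (2017) proved that there are finitely many representations in $\mathbb P^l$ for $l\ge3$. Brassil and Reichstein (2020) proved the symmetric analogue. They obtained uniqueness for $m\times m$ matrices when $l\ge m(m+1)/2-1$, and left the remaining cases with $l\geq3$ open (their Remark 10). Proposition 2.4 and Theorem 2.5 give uniqueness over $\mathbb C$ for every $l\ge3$.

The link between symmetric determinants, nodes and double covers is due to Catanese (1981), and it underlies our proof. The dense linear case is close to his theory and may be known to specialists. Piontkowski (2006) studied symmetric representations of singular surfaces, and the normal form (2.1) is standard in that subject. The additional content of Sections 2.2 and 2.3 is the treatment of arbitrary feature varieties and of arbitrary connected off-diagonal parts.

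### A.3 Locality and sampling

Chen and Ortner (2016) proved that a tight-binding model at positive temperature yields local interatomic forces. Theorem 2.8 inverts this passage from Hamiltonians to forces. Torabi et al. (2026) study a different inverse problem, in which the unknowns are scalar many-body potentials.

Lemma B.4 combines polynomial approximation of the Fermi function, as in Thomas et al. (2022), with the grouping of distant variables introduced by Curtis et al. (1974). The dimension count in Theorem 2.6 is a standard device; compare Sontag (2002).

## Appendix B Proof of Theorem 2.8

Write $H=H_1$ and $H'=H_2$, and mark all objects belonging to $H'$ with a prime. Constants, including those implicit in $O(\cdot)$, depend only on the fixed data of the theorem. The exception is the limiting argument in Lemma B.3, where they may depend on the limit.

Each row of a family in $\mathcal V_G$ has boundedly many nonzero entries, and each entry involves boundedly many variables. So $\|\cdot\|_K$ is equivalent, uniformly in $n$, to the largest coefficient of any entry. The gradient of the free energy is
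$$\nabla_i\Omega=\operatorname{tr}\bigl(f(H)\nabla_iH\bigr),\qquad f(\lambda)=(1+e^{\beta\lambda})^{-1}. \tag{B.1}$$
Let $\mathcal R=\{z:|\operatorname{Re}z|\le R+1,\ |\operatorname{Im}z|\le\pi/(2\beta)\}$. The components of $\nabla_iH$ and $\nabla_iH'$ are supported on $B_i$. Cauchy's formula and the resolvent identity therefore give, on $K$ and for $g$ holomorphic near $\mathcal R$,
$$\bigl|\operatorname{tr}(g(H')\nabla_iH')-\operatorname{tr}(g(H)\nabla_iH)\bigr|\le C\max_{\mathcal R}|g|\;\|H'-H\|_K. \tag{B.2}$$

Let $m_*$ be an upper bound for the $m_i$ that depends only on $\nu,r,b$. The proof passes through the moment discrepancy
$$\Delta_{\rm mom}=\max_{1\le k\le m_*+1}\ \max_i\ \max_{x\in K}\bigl|\nabla_i\operatorname{tr}H'(x)^k-\nabla_i\operatorname{tr}H(x)^k\bigr|.$$
By (B.2), both $\Delta_K$ and $\Delta_{\rm mom}$ are at most $C\|H'-H\|_K$.

We first record what Theorem 2.5 says about a leading form.

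**Lemma B.1.** *Let $T$ be a regular leading form of size $m$.*

1. *The polynomial $\det(I+T(y))$ is irreducible over $\mathbb C$ and has degree $mD$.*
2. *If $T'$ is a real symmetric form of the same size and degree with $\operatorname{tr}T'^k=\operatorname{tr}T^k$ for $1\le k\le m$, then $T'\sim T$.*
3. *Let $E$ be a real symmetric form, homogeneous of degree $e\le D$, with $\operatorname{tr}(ET^k)=0$ for $0\le k<m$. If $e=D$, then $E=[T,\xi]$ for a real skew matrix $\xi$. If $e<D$, then $E=0$.*

*Proof.* The homogenization $\det(y_0^DI+T)$ is irreducible by Theorem 2.5(1), which gives (1).

In (2), Newton's identities give $\det(I+T')=\det(I+T)$, so $I+T'=g^\top(I+T)g$. Setting $y=0$ gives $g^\top g=I$. As in Theorem 2.6, $g$ is real.

In (3), $\operatorname{adj}(I+T)$ is a polynomial in $T$ of degree less than $m$, so $\operatorname{tr}(E\operatorname{adj}(I+T))=0$. For $e=0$, Theorem 2.5(3) gives $E=0$. For $e>0$ it gives $E=(\xi^\top+\xi)+(\xi^\top T+T\xi)$. Compare degrees and take real parts. ∎

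The next lemma recovers the Hamiltonian from a bounded number of spectral moments.

**Lemma B.2 (From moments to the gauge class).** *We have $\operatorname{dist}_K(H,H')\le C\Delta_{\rm mom}$.*

*Proof.* Put $\delta=\Delta_{\rm mom}$. Since $\operatorname{dist}_K\le2R$, we may assume that $\delta$ is small.

Fix an atom $i$ and the displacements of all other atoms. Regard $H$ as a function of $y=x_i$, and put
$$\mu_k(y)=\operatorname{tr}H(y)^k-\operatorname{tr}H(0)^k.$$
For $k\le m_*+1$, all coefficients of $\mu_k'-\mu_k$ are $O(\delta)$. Write $m=m_i$ and $T=T_i$.

*Step 1: The leading form.* The part of $\mu_k$ of degree $kD$ is $\operatorname{tr}T^k$. By Lemma B.1, Lemma 2.1 applies to $\Phi(T)=(\operatorname{tr}T^k)_{1\le k\le m}$ on the space of all symmetric forms of degree $D$. It yields $O_i\in\mathsf O(m)$ with
$$T_i'=O_i^\top T_iO_i+O(\delta).$$
The leading forms do not depend on the other displacements, so we can choose $O_i$ independently of them.

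*Step 2: The lower-order terms.* Let $W(y)$ be the principal block of $H(y)$ on $B_i$. Write $W=\sum_{e\le D}W_e$ for its homogeneous parts, so that $W_D=T$. We have $H(y)=(W(y)\oplus0)+J$, where $J$ is independent of $y$ and vanishes on that block.

Expand $\operatorname{tr}H^k$ for $k\ge2$. Words containing $J$ exactly once have trace zero. Words containing it more often have degree at most $(k-2)D$. Hence for $0\le e<D$, the polynomials $\mu_k$ and $\operatorname{tr}W^k$ have the same part of degree $(k-1)D+e$. This part equals
$$k\operatorname{tr}(T^{k-1}W_e)+\text{a polynomial in }W_{e+1},\dots,W_D.$$

The same holds for $H'$, with $\tilde W=O_iW'O_i^\top$ in place of $W$. Suppose that $\tilde W$ and $W$ agree up to $O(\delta)$ in all degrees above $e$. Then
$$\operatorname{tr}\bigl(T^k(\tilde W_e-W_e)\bigr)=O(\delta),\qquad1\le k\le m.$$
The map $E\mapsto(\operatorname{tr}(ET^k))_{1\le k\le m}$ is injective on forms of degree $e$. Indeed, $\det T\not\equiv0$, so by the Cayley–Hamilton theorem an element of the kernel also has $\operatorname{tr}E=0$. Lemma B.1(3) then applies. The injectivity is uniform on the compact set $\mathcal K$, so $\tilde W_e-W_e=O(\delta)$. Descending induction on $e$ gives
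$$H'_{B_iB_i}(x)=O_i^\top H_{B_iB_i}(x)O_i+O(\delta)\qquad\text{for all }x\in K. \tag{B.3}$$

*Step 3: The local gauges act atom by atom.* Let $j$ be an atom with $B_j\cap B_i\neq\emptyset$, and let $P$ project onto the orbitals of this intersection. Extract from (B.3) the terms of degree $D$ in $x_j$. This gives $U'=O_i^\top UO_i+O(\delta)$, where $U$ and $U'$ are the restrictions of $T_j$ and $T_j'$ to $B_i$. Both are supported on the range of $P$. Hence $UO_i(I-P)=O(\delta)$.

By (R2) and compactness, at some point of the unit ball $U$ has a uniformly bounded inverse on the range of $P$. Thus $PO_i(I-P)=O(\delta)$. Since $O_i$ is orthogonal, $(I-P)O_iP$ has the same Frobenius norm.

By (G1), for any two atoms of $B_i$ there is a $B_j$ containing exactly one of them. All off-diagonal blocks of $O_i$ are therefore $O(\delta)$. Replacing the diagonal blocks by their polar factors, we may assume in (B.3) that $O_i=\bigoplus_{k\in B_i}O_{i,k}$ with $O_{i,k}\in\mathsf O(b)$.

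*Step 4: Gluing.* Put $Q_k=O_{k,k}$. For $k\in B_i$, both $O_{i,k}$ and $Q_k$ conjugate $(T_k)_{kk}$ into $(T_k')_{kk}$ up to $O(\delta)$. So $O_{i,k}Q_k^\top$ commutes with $(T_k)_{kk}$ up to $O(\delta)$. By (R3) and compactness, $O_{i,k}=\epsilon_{i,k}Q_k+O(\delta)$ for a sign $\epsilon_{i,k}$. Therefore
$$H'_{jk}=\epsilon_{i,j}\epsilon_{i,k}\,Q_j^\top H_{jk}Q_k+O(\delta)\qquad\text{for }j,k\in B_i.$$

On each bond, $\|H_{jk}\|_K$ is bounded below by (R3). For small $\delta$, the sign $\sigma_{jk}=\epsilon_{i,j}\epsilon_{i,k}$ is thus independent of $i$. These signs have product one around every cycle inside some $B_i$. By (G2) they have product one around every cycle. Hence $\sigma_{jk}=\sigma_j\sigma_k$ for suitable atomic signs $\sigma_k$.

With $Q=\bigoplus_k\sigma_kQ_k$, every block of $H'-Q^\top HQ$ is $O(\delta)$ on $K$. This family belongs to $\mathcal V_G$, so its norm is $O(\delta)$. ∎

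The moments must now be extracted from the forces. The forces also depend on distant parts of the Hamiltonian, which accounts for the last term in the next estimate.

**Lemma B.3 (From forces to moments).** *For every $\varepsilon>0$ there is $C_\varepsilon$ such that*
$$\Delta_{\rm mom}\le C_\varepsilon\Delta_K+\varepsilon\|H'-H\|_K.$$

*Proof.* Suppose this fails for some $\varepsilon$. Since $\Delta_{\rm mom}\le C\|H'-H\|_K$, there are graphs and pairs $H_t,H_t'$, indexed by $t\in\mathbb N$, with
$$\eta_t:=\|H_t'-H_t\|_K>0,\qquad\Delta_K/\eta_t\to0,\qquad\Delta_{\rm mom}\ge\varepsilon\eta_t. \tag{B.4}$$
Choose an atom $i$ and a configuration at which $\Delta_{\rm mom}$ is attained, and freeze all other atoms. Then $H_t(y)=H_t(0)+V_t(y)$, with $V_t$ supported on $B_i$. Along a subsequence, $m=m_i$ is constant.

*Step 1: Passage to a limit.* Let $U=\mathbb C\setminus\{\zeta\in\mathbb R:|\zeta|\ge1/R\}$. For $\zeta\in U$, let $\mathcal G_t(\zeta)$ be the block of $(I+\zeta H_t(0))^{-1}$ on $B_i$. Define the perturbation determinant
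$$q_t(\zeta,y)=\frac{\det(I+\zeta H_t(y))}{\det(I+\zeta H_t(0))}=\det\bigl(I_m+\zeta\,\mathcal G_t(\zeta)V_t(y)\bigr).$$
Near $\zeta=0$,
$$\log q_t(\zeta,y)=\sum_{k\ge1}\frac{(-1)^{k-1}}k\,\zeta^k\mu_{k,t}(y). \tag{B.5}$$

The functions $\mathcal G_t,\mathcal G_t',V_t,V_t'$ are locally bounded, uniformly in $t$. So are $(\mathcal G_t'-\mathcal G_t)/\eta_t$ and $(V_t'-V_t)/\eta_t$. By Montel's theorem we may assume that all of them converge locally uniformly. We drop the index $t$ to denote limits. Then, on $U\times\mathbb C^3$,
$$q_t\to q,\qquad q_t'\to q',\qquad(q_t'-q_t)/\eta_t\to\dot q.$$
These limits are polynomials in $y$ of degree at most $mD$. If $y=0$ or $\zeta=0$, then $q=q'=1$ and $\dot q=0$. The leading form $T$ of $V$ lies in $\mathcal K$.

For odd integers $l$, put $\zeta_l=\mathrm i\beta/(\pi l)$. Put also $P_{l,t}(y)=q_t(\zeta_l,y)\,q_t(\zeta_{-l},y)$ and $v_t=\operatorname{tr}V_t$. The product formula for $\cosh$ turns (1.1) into the Matsubara product
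$$e^{-\beta(\Omega_t(y)-\Omega_t(0))}=e^{-\beta v_t(y)/2}\prod_{l>0\text{ odd}}P_{l,t}(y). \tag{B.6}$$
The function $q_t(\zeta,y)q_t(-\zeta,y)$ is even in $\zeta$ and equals one at $\zeta=0$. Hence
$$P_{l,t}=1+O(l^{-2}),\qquad(P_{l,t}'-P_{l,t})/\eta_t=O(l^{-2}), \tag{B.7}$$
uniformly in $t$ and locally uniformly in $y$. Since $\Delta_K\to0$, we obtain
$$e^{-\beta v/2}\prod_{l>0}P_l=e^{-\beta v'/2}\prod_{l>0}P_l' \tag{B.8}$$
on the real unit ball. Both sides are entire, so (B.8) holds on $\mathbb C^3$.

*Step 2: The high-frequency factors are irreducible and distinct.* As $\zeta\to0$, for any choice of the root $\zeta^{1/D}$,
$$q(\zeta,\zeta^{-1/D}y)\to\det(I+T(y)).$$
Among polynomials of degree at most $mD$, those that are irreducible of degree $mD$ form an open set. By Lemma B.1(1), $q(\zeta,\cdot)$ is irreducible of degree $mD$ for small $\zeta\ne0$.

By (R2), there is a real $y_*$ with $v(y_*)\ne0$. The function $q(\zeta,y_*)=1+\zeta v(y_*)+O(\zeta^2)$ is injective near $\zeta=0$. So there is $l_0$ such that the polynomials $q(\zeta_l,\cdot)$ with $|l|\ge l_0$ are irreducible and distinct. They all equal one at $y=0$, so no two are proportional.

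*Step 3: We have $q=q'$.* Let $l\ge l_0$. By (B.8), the irreducible zero set of $q(\zeta_l,\cdot)$ is covered by the zero sets of the countably many polynomials $q'(\zeta_j,\cdot)$. It is therefore contained in one of them. Comparing degrees and values at $y=0$, we find an odd integer $l'$ with
$$q(\zeta_l,\cdot)=q'(\zeta_{l'},\cdot). \tag{B.9}$$
Complex conjugation gives the same identity for $-l$ and $-l'$. Thus $P_l=P'_{|l'|}$. By Step 2 the map $l\mapsto|l'|$ is injective, so $|l'|\to\infty$ as $l\to\infty$.

Cancel these factors in (B.8). The polynomial $\prod_{0<l<l_0}P_l$ then equals $e^{\beta(v-v')/2}$ times the product of the remaining $P_j'$. Each non-constant factor contributes to the zero divisor of this polynomial, so only finitely many remaining factors differ from one. It follows that $e^{\beta(v-v')/2}$ is rational. Since $v-v'$ is a polynomial vanishing at zero, $v=v'$.

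Now take the imaginary part of (B.9) at $y_*$. The Taylor coefficients in $\zeta$ are real, so
$$\frac1l+O(l^{-3})=\frac1{l'}+O(|l'|^{-3}).$$
Hence $l'=l+O(1/l)$, and so $l'=l$ for large $l$. The points $\zeta_l$ accumulate at $0\in U$. By the identity theorem, $q=q'$.

*Step 4: We have $\dot q=0$.* For real $y$ near zero, take logarithms in (B.6), subtract the identities for $H_t'$ and $H_t$, and divide by $\eta_t$. By (B.4), (B.7) and Step 3, the limit is
$$\sum_{l>0\text{ odd}}\left(\frac{\dot q(\zeta_l,y)}{q(\zeta_l,y)}+\frac{\dot q(\zeta_{-l},y)}{q(\zeta_{-l},y)}\right)=\frac\beta2\,\dot v(y),$$
where $\dot v=\lim(v_t'-v_t)/\eta_t$ is a polynomial. By (B.7) the series defines a meromorphic function on $\mathbb C^3$, so the identity holds there.

For large $l$, the polynomial $q(\zeta_l,\cdot)$ divides none of the other denominators. This follows from Step 2, since the denominators of index less than $l_0$ in modulus have only finitely many irreducible factors. The right-hand side has no poles, so $q(\zeta_l,\cdot)$ must divide $\dot q(\zeta_l,\cdot)$. The quotient is constant by the degree bound, and it vanishes at $y=0$. Thus $\dot q(\zeta_l,\cdot)=0$ for large $l$, and $\dot q=0$ by the identity theorem.

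By (B.5) and Cauchy's estimates, $(\mu_{k,t}'-\mu_{k,t})/\eta_t\to0$ for each $k$, together with its gradient on the unit ball. This contradicts the last inequality in (B.4). ∎

It remains to replace $K$ by a bounded number of configurations.

**Lemma B.4 (Sampling).** *For every $\varepsilon>0$ there is $N_\varepsilon$ with the following property. For each graph $G$ there is a set $\mathcal S\subset K$ of at most $N_\varepsilon$ points such that*
$$\Delta_K\le2\Delta_{\mathcal S}+\varepsilon\|H'-H\|_K$$
*for all $H,H'\in\mathcal V_G$ of norm at most $R$.*

*Proof.* By Runge's theorem, $f$ is a uniform limit on $\mathcal R$ of real polynomials. By (B.2), we can therefore fix a polynomial $g$ such that
$$\phi_i=\operatorname{tr}(g(H')\nabla_iH')-\operatorname{tr}(g(H)\nabla_iH)$$
differs from $\nabla_i\Omega(\cdot;H')-\nabla_i\Omega(\cdot;H)$ by at most $\frac\varepsilon3\|H'-H\|_K$ on $K$. The function $\phi_i$ is a polynomial of degree at most $D(\deg g+1)$. It involves only atoms within distance $\rho=\deg g+2r$ of $i$.

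Colour the atoms greedily so that distinct atoms within distance $2\rho$ receive different colours. A number $\chi$ of colours depending only on $\nu$ and $\rho$ suffices. The configurations in $K$ that are constant on colour classes form a product of $\chi$ unit balls. Each $|\phi_i|$ attains its maximum over $K$ on this product.

Let $\mathcal S$ be a finite net in this product, so fine that every $\mathbb R^3$-valued polynomial of degree at most $D(\deg g+1)$ attains at least half of its maximum modulus on $\mathcal S$. The size of the net does not depend on $G$. Then $\max_K|\phi_i|\le2\max_{\mathcal S}|\phi_i|$ for every $i$, and the claim follows. ∎

*Proof of Theorem 2.8.* Conjugating $H'$ by an element of $\mathsf O(b)^n$ preserves its forces, its norm and its membership in $\mathcal V_G$. We may therefore assume that $\eta:=\|H'-H\|_K$ equals $\operatorname{dist}_K(H,H')$. The lower bound in the theorem is then a case of (B.2).

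Let $C_0$ be the constant of Lemma B.2, and apply Lemma B.3 with $\varepsilon=1/(2C_0)$. This gives
$$\eta\le C_0\Delta_{\rm mom}\le C_0C_\varepsilon\Delta_K+\tfrac12\eta.$$
Hence $\eta\le C_1\Delta_K$ with $C_1=2C_0C_\varepsilon$.

Let $\mathcal X_{\rm train}$ be the set given by Lemma B.4 for the tolerance $1/(2C_1)$. Then
$$\eta\le2C_1\Delta_{\mathcal X_{\rm train}}+\tfrac12\eta,$$
so $\eta\le4C_1\Delta_{\mathcal X_{\rm train}}$. Both $C_1$ and the bound on the size of $\mathcal X_{\rm train}$ depend only on the fixed data. ∎

## References

Beauville, A. (2000). Determinantal hypersurfaces. *Michigan Math. J.* 48, 39–64.

Brassil, M., Reichstein, Z. (2020). On the number of symmetric presentations of a determinantal hypersurface. arXiv:2010.09900.

Catanese, F. (1981). Babbage's conjecture, contact of surfaces, symmetric determinantal varieties and applications. *Invent. Math.* 63, 433–465.

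Chen, H., Ortner, C. (2016). QM/MM methods for crystalline defects. Part 1: Locality of the tight binding model. *Multiscale Model. Simul.* 14, 232–264.

Curtis, A. R., Powell, M. J. D., Reid, J. K. (1974). On the estimation of sparse Jacobian matrices. *J. Inst. Math. Appl.* 13, 117–119.

Engel, G. M., Schneider, H. (1980). Matrices diagonally similar to a symmetric matrix. *Linear Algebra Appl.* 29, 131–138.

Goresky, M., MacPherson, R. (1988). *Stratified Morse Theory.* Springer.

Goryunov, V., Mond, D. (2005). Tjurina and Milnor numbers of matrix singularities. *J. London Math. Soc.* 72, 205–224. arXiv:math/0307025.

Grothendieck, A. (1968). *Cohomologie locale des faisceaux cohérents et théorèmes de Lefschetz locaux et globaux (SGA 2).* North-Holland.

Gu, Q., et al. (2024). Deep learning tight-binding approach for large-scale electronic simulations at finite temperatures with ab initio accuracy. *Nat. Commun.* 15, 6772.

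Hanselka, C. (2017). Characteristic polynomials of symmetric matrices over the univariate polynomial ring. *J. Algebra* 487. arXiv:1610.06634.

Harary, F. (1953). On the notion of balance of a signed graph. *Michigan Math. J.* 2, 143–146.

Józefiak, T. (1978). Ideals generated by minors of a symmetric matrix. *Comment. Math. Helv.* 53, 595–607.

Köppel, H., Domcke, W., Cederbaum, L. S. (1984). Multimode molecular dynamics beyond the Born–Oppenheimer approximation. *Adv. Chem. Phys.* 57, 59–246.

Mumford, D. (1967). Pathologies III. *Amer. J. Math.* 89, 94–104.

Piontkowski, J. (2006). Linear symmetric determinantal hypersurfaces. *Michigan Math. J.* 54.

Reichstein, Z., Vistoli, A. (2017). On the dimension of the locus of determinantal hypersurfaces. *Canad. Math. Bull.* 60, 613–630.

Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12, 553–583.

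Thomas, J., Chen, H., Ortner, C. (2022). Body-ordered approximations of atomic properties. *Arch. Ration. Mech. Anal.* 246, 1–60.

Torabi, T., Ho, C. H., Ortner, C., Qiu, R. N. (2026). Recovering from averages: An inverse problem perspective on machine-learning interatomic potentials. arXiv:2611.26819.

Zhou, D., Chen, H., Hsu, B., Ortner, C. (2026). Stable recovery of matrix gauge classes from pointwise invariants. arXiv:2607.29021.
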